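# SHARP BOUNDS FOR THE LOCAL OSCILLATION OF THE EMPIRICAL DISTRIBUTION FUNCTION IN THE NON-I.I.D. CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For $N$ independent random vectors in $\mathbb R^k$ with arbitrary distributions, let $D$ be the largest deviation from its mean of the count in a subinterval of a given interval. Let $m$ be the expected count in the whole interval, and let $v\le m$ bound the variances of the counts. Van Zuylen's bound for $D$, of order $(m\log N)^{1/2}$, is improved in two directions.

First, we prove an explicit inequality in terms of $v$ and $m/v$. For fixed $k$ it gives $D\le(1+o_P(1))\{4kv\log(m/v)\}^{1/2}$ when $m/v\to\infty$ and $\log(m/v)=o(v)$, and the constant $4k$ is best possible. For moderate deviations we obtain a tail bound whose polynomial factor is optimal for every $k$ and whose constant is optimal for $k=1$.

Second, we find the worst case on the scale $m^{1/2}$. The supremum of $P(D>Mm^{1/2})$ is exactly $M^{-2}$ whenever $M^2\ge 40k$. If $k$ is fixed, $M\to\infty$, $M=o(m^{1/2})$ and $m/N\to p_0<\frac12$, the worst one-sided tail is asymptotically $\{(2-2p_0)/(1-2p_0)\}^{2k}$ times a binomial tail.

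KEY WORDS & PHRASES: *Empirical distribution, oscillation, non-identically distributed observations, best constants.*

## 1. INTRODUCTION

Let $X_1,\dots,X_N$ be independent random vectors in $\mathbb R^k$ with distribution functions (df's) $F_1,\dots,F_N$, not necessarily continuous. We identify a df with its measure. Write $\mathbb F_N$ for the empirical df and $\bar F_N$ for the average of the $F_n$, and put
$$S=N\mathbb F_N,\qquad \nu=N\bar F_N,\qquad Z=S-\nu .$$
An interval is a product of $k$ sets $(a_i,b_i]$, possibly empty or unbounded. For an interval $I$ with $m=\nu(I)>0$ define
$$D^\pm=\sup_{J\subset I}\pm Z(J),\qquad D=\max(D^+,D^-),$$
where $J$ runs through intervals. Let $v$ be any positive number such that
$$\sup_{J\subset I}\operatorname{Var}Z(J)=\sup_{J\subset I}\sum_{n=1}^NF_n(J)(1-F_n(J))\le v\le m .$$
We use the functions $\phi(\theta)=e^\theta-1-\theta$ and $h(x)=(1+x)\log(1+x)-x$, and write $\bar\Phi$ for the standard normal tail. In limit statements $k$ is fixed, while $N$, the df's, $I$ and the other quantities vary along an arbitrary sequence.

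VAN ZUYLEN [16, theorem 1] proved that for some $M=M(\varepsilon,k)$,
$$P\big(D>M\{m\log(N+1)\}^{1/2}\big)\le\varepsilon. \tag{1.1}$$
In the i.i.d. case VAN ZWET had obtained this without the logarithm (lemma 4.4 in [14]).

The correct orders of magnitude now follow from the theory of Vapnik–Červonenkis classes. ALEXANDER [2] treats non-identically distributed observations, with the true variances, a loss in the exponent and unspecified constants. KLEIN and RIO [10] bound the deviations of $D$ from $ED$; at $M$ standard deviations this centring costs a factor exponential in $M$. For i.i.d. observations, EINMAHL [8] bounds the tail of $D$ with Bennett's exponent multiplied by $1-\delta$. Polynomial factors in the tail of the multivariate Kolmogorov–Smirnov statistic were studied, again for i.i.d. observations, by ADLER and BROWN [1], TALAGRAND [15], and CHAN and LAI [6]. BRETAGNOLLE [4] compares the univariate statistic with its i.i.d. counterpart. Our aim is to find sharp constants for $D$ under arbitrary heterogeneity.

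When the df's differ, $v$ can be much smaller than $m$, as in stratified sampling. The first theorem replaces $m$ in (1.1) by $v$, and $\log(N+1)$ essentially by $\log(m/v)$. This logarithm cannot be removed. For jittered sampling, a logarithm of this kind was identified up to constant factors by DOERR [7].

**THEOREM 1.** (i) *For all $k$, $N$, df's and intervals $I$, and all $w,x>0$,*
$$P(D^\pm>x)\le\Big\{4e\Big(1+\frac mw\Big)\Big\}^{2k}\exp\Big\{-(v+w)\,h\Big(\frac{x}{v+w}\Big)\Big\}. \tag{1.2}$$
(ii) *If $m/v\to\infty$ and $\log(m/v)=o(v)$, then for every $\eta>0$,*
$$P\big(D>(1+\eta)\{4kv\log(m/v)\}^{1/2}\big)\to0 .$$
*For every $k$ there are such sequences along which $D/\{4kv\log(m/v)\}^{1/2}\to1$ in probability.*

For example, $w=v$ gives $D\le2(vL)^{1/2}+L$ with probability at least $1-\varepsilon$, where $L=2k\log\{4e(1+m/v)\}+\log(2/\varepsilon)$. The second theorem describes the tail more precisely.

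**THEOREM 2.** *If $M\to\infty$ and $M=o(v^{1/6})$, then*
$$P(D^\pm>Mv^{1/2})\le\frac{1+o(1)}{(2k)!}\Big(\frac{mM^2}{2v}\Big)^{2k}\bar\Phi(M). \tag{1.3}$$
*For every $k$ there are such sequences, with $m/v\to\infty$, along which the reverse inequality holds with $(2k)!$ replaced by $(2k^2)^k$.*

Thus the powers of $M$ and of $m/v$ are optimal for all $k$, and the constant is optimal for $k=1$. For $k\ge2$ the constant is determined only within a factor $(e^2/2)^k$.

The third theorem returns to the scale $m^{1/2}$ of (1.1), where the worst case can be found in every dimension.

**THEOREM 3.** (i) *If $M^2\ge40k$, then*
$$\sup P(D>Mm^{1/2})=M^{-2},$$
*the supremum being taken over all $N$, df's and intervals $I$.*

(ii) *Suppose $p=m/N\to p_0\in[0,\frac12)$, $M\to\infty$ and $M=o(m^{1/2})$. If $B_{N,p}$ is binomial $(N,p)$, then*
$$P(D^\pm>Mm^{1/2})\le(1+o(1))\Big(\frac{2-2p_0}{1-2p_0}\Big)^{2k}P\big(\pm(B_{N,p}-m)>Mm^{1/2}\big). \tag{1.4}$$
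*Equality holds for i.i.d. observations that fall in $I=(0,1]^k$ with probability $p$ and are uniformly distributed there.*

By (i), inequality (1.1) holds without the logarithm and with $M=\max\{\varepsilon^{-1/2},(40k)^{1/2}\}$. For $\varepsilon\le1/(40k)$ the best constant is exactly $\varepsilon^{-1/2}$. By (ii), no dependence between coordinates and no heterogeneity is asymptotically worse than the uniform i.i.d. sample. We do not treat $p_0\ge\frac12$.

We use two known results.

**LEMMA 1** (Bennett; see [3, chapter 2]). *If $T$ is a sum of independent centred variables bounded by $1$ in absolute value, then $\log Ee^{\theta T}\le\phi(|\theta|)\operatorname{Var}T$. If any variable $T$ satisfies $Ee^{\theta T}\le Ae^{a\phi(\theta)}$ for all $\theta>0$, then $P(T>x)\le Ae^{-ah(x/a)}$ for $x>0$. The function $h(x)/x^2$ decreases from $\frac12$ and is at least $(2+2x/3)^{-1}$.*

**LEMMA 2** (Pickands' theorem for fields; see [13, §7], [6, §2]). *Let $\zeta$ be a continuous centred Gaussian field with unit variance on a compact convex polytope $U\subset\mathbb R^d$ of positive volume. Suppose its correlation is less than $1$ off the diagonal and equals $1-(\alpha+o(1))\sum_i|u_i-u_i'|$ uniformly as $u-u'\to0$, where $\alpha>0$. Then, as $M\to\infty$,*
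$$P(\max\zeta>M)\sim\operatorname{vol}(U)(\alpha M^2)^d\,\bar\Phi(M).$$

Several ideas in the proofs are borrowed. Iterating Doob's inequality is due to CAIROLI [5], and iterated reflection is classical for the Brownian sheet [12]. Our partition resembles the bracketing covers for Lebesgue measure in GNEWUCH [9]. Splitting the class into small cells and conditioning on their rims follows TALAGRAND [15]. A change of measure is combined with a local limit theorem as in NARDI, SIEGMUND and YAKIR [11]. Heterogeneity is handled by the Poisson embedding in lemma 3, which I have not seen elsewhere, and by a Gaussian comparison inside each cell.

Section 2 contains the maximal inequalities and the partition. The theorems are proved in section 3.

## 2. SOME LEMMAS

From now on $d=2k$. Choose finitely many endpoints in each coordinate, including those of $I$. For $i\le k$, list the resulting sets $I\cap\{x_i\le b\}$ in increasing order as $H_i(1),H_i(2),\dots$. List the sets $I\cap\{x_i>a\}$ in increasing order as $H_{k+i}(1),H_{k+i}(2),\dots$. Each list ends with $I$. The intervals with the chosen endpoints are
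$$J(t)=H_1(t_1)\cap\dots\cap H_d(t_d).$$
Since $Z(J)$ is right-continuous in the endpoints of $J$, the variable $D^\pm$ is an increasing limit of maxima over such grids. It therefore suffices to prove upper bounds that are uniform in the grid.

**LEMMA 3.** *For every Borel set $B$ and every real $\theta$,*
$$E\exp\Big\{\max_t\theta Z(J(t)\cap B)\Big\}\le4^de^{\nu(B)\phi(\theta)} .$$

PROOF. Let $\Pi_1,\dots,\Pi_N$ be independent Poisson processes on $\mathbb R^k\times(0,\infty)$ with intensities $F_n\otimes d\tau$. We may assume that $(X_n,T_n)$ is the earliest point of $\Pi_n$. Then $T_n$ is standard exponential and independent of $X_n$. Put
$$c=e^\theta-1,\quad\gamma=1-e^{-\theta},\quad g(\tau)=\frac1{1-\gamma e^{-\tau}},\quad b=g^2-1,\quad\beta(\tau)=\int_0^\tau b .$$
The substitution $u=e^{-\tau}$ gives
$$Eb(T_n)=E\beta(T_n)=c,\qquad\int_0^\infty(g-1)^2\,d\tau=\int_0^\gamma\frac{u\,du}{(1-u)^2}=\phi(\theta). \tag{2.1}$$
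The functions $b$ and $\beta$ have the sign of $\theta$, while $|b|$ decreases and $|\beta|$ increases. Chebyshev's association inequality therefore gives $E\,b(T_n)\beta(T_n)\le c^2$.

For a Borel set $A$ let $q=F_n(A)$ and
$$L_n(A)=e^{-q\beta(\infty)}\prod_{(x,\tau)\in\Pi_n,\ x\in A}g(\tau)^2 .$$
After time $T_n$ the process is again Poisson, so
$$E[L_n(A)\mid X_n,T_n]=\{1+b(T_n)1_A(X_n)\}e^{-q\beta(T_n)}.$$
Jensen's inequality gives $Ee^{-q\beta(T_n)}\ge e^{-qc}$. Applied with the weight $(1+b)/(1+c)$, it also gives
$$E(1+b(T_n))e^{-q\beta(T_n)}\ge(1+c)\exp\Big\{-q\,\frac{c+c^2}{1+c}\Big\}=e^{\theta-qc}.$$
Hence $E[L_n(A)\mid X_n]\ge\exp\{\theta1_A(X_n)-cF_n(A)\}$. Multiplying over $n$ and using (2.1), we obtain
$$e^{\theta Z(A)}\le e^{\nu(A)\phi(\theta)}E\Big[\prod_nL_n(A)\,\Big|\,X_1,\dots,X_N\Big]=E[W(A)^2\mid X_1,\dots,X_N], \tag{2.2}$$
where
$$W(A)=\exp\Big\{-\nu(A)\int_0^\infty(g-1)\Big\}\prod_n\ \prod_{(x,\tau)\in\Pi_n,\ x\in A}g(\tau).$$
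We have $EW(A)=1$ and $EW(A)^2=e^{\nu(A)\phi(\theta)}$. Over disjoint sets $W$ is multiplicative, with independent factors.

Let $U_i$ be the maximum of $W(J(t)\cap B)$ over those $t$ whose coordinates $t_{i+1},\dots,t_d$ take their last values. As a function of $t_i$, each $W(J(t)\cap B)$ is a martingale for the filtration generated by the Poisson points located in $H_i(t_i)$. The maximum over $t_1,\dots,t_{i-1}$ is a submartingale with final value $U_{i-1}$. Doob's inequality gives $EU_i^2\le4EU_{i-1}^2$. Since $U_0=W(I\cap B)$, the lemma follows from (2.2). $\square$

A *cell* is a family $\mathcal C=\{J(t):t^-\le t\le t^+\}$. We write $C^\pm=J(t^\pm)$ and call $R=C^+\setminus C^-$ its *rim*. The rim is the union of the $d$ *slabs* $C^+\setminus H_i(t_i^-)$. The cell has *width* $u$ if every slab has $\nu$-measure less than $u$.

**LEMMA 4.** *For every $u>0$ the grid can be partitioned into cells of width $u$, each with a level $j\in\{0,1,\dots\}$ such that $\nu(I\setminus C^+)\ge ju$. At most $\binom{j+d-1}{d-1}$ cells have level $j$, and there are at most $\binom{\lfloor m/u\rfloor+d}{d}$ cells in all.*

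PROOF. We split the coordinates in turn, starting with $I_0=I$. Given $I_{i-1}$, divide the values of $t_i$ into runs according to
$$j_i=\lfloor\nu(I_{i-1}\setminus H_i(t_i))/u\rfloor.$$
For a run $[t_i^-,t_i^+]$ put $I_i=I_{i-1}\cap H_i(t_i^+)$. Then $\nu(I_i\setminus H_i(t_i^-))<u$ and $\nu(I_{i-1}\setminus I_i)\ge j_iu$. After $d$ steps we have a cell with $C^+=I_d$, determined by $(j_1,\dots,j_d)$. Give it the level $\sum j_i$, which is at most $m/u$. $\square$

For a cell and a real $\theta$, put $V=\max_{J\in\mathcal C}\theta Z(J\cap R)$, so that
$$\max_{J\in\mathcal C}\theta Z(J)=\theta Z(C^-)+V.$$
Let $\tilde P$ be the law with density proportional to $e^{\theta Z(C^-)}$. Under $\tilde P$ the observations remain independent, and their laws satisfy
$$e^{-|\theta|}\le\frac{d\tilde F_n}{dF_n}=\frac{e^{\theta1_{C^-}}}{1+(e^\theta-1)F_n(C^-)}\le e^{|\theta|}. \tag{2.3}$$

**LEMMA 5.** *For a cell of width $u$,*
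$$E\exp\Big\{\max_{J\in\mathcal C}\theta Z(J)\Big\}\le4^de^{du\phi(\theta)}Ee^{\theta Z(C^-)} .$$

PROOF. The left side equals $Ee^{\theta Z(C^-)}\,\tilde Ee^V$. As a function of $X_n$ alone, $e^V$ is constant outside $R$. If $\theta>0$, its values on $R$ are at least this constant, and $\tilde F_n\le F_n$ on $R$. If $\theta<0$, both inequalities are reversed. In either case, replacing $\tilde F_n$ by $F_n$ cannot decrease the expectation of $e^V$. Doing this for each $n$ gives $\tilde Ee^V\le Ee^V$. Now apply lemma 3 with $B=R$. $\square$

For $K>4$ and $0\le s\le1$ define
$$\kappa=1+\frac1s\quad\text{if }s>0,\qquad\kappa=\frac{K+K^{3/4}+2}{1-2K^{-1/2}}\quad\text{if }s=0 .$$

**LEMMA 6.** *Let $Y_l$, $l\in\prod_{i\le d}\{1,\dots,r_i\}$, be independent normal variables with means $-(1-s)\rho_l$ and variances $2\rho_l$. Suppose $\sum_{l:\,l_i\ge2}\rho_l\le K$ for each $i$. With $Y[l]=\sum_{l'\le l}Y_{l'}$ and $\rho=\sum_l\rho_l$,*
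$$E\max_le^{Y[l]}\le\kappa^de^{s\rho}.$$

PROOF. Let $\Delta$ be normal with mean $-(1-s)u$ and variance $2u$, where $0\le u\le K$. Then
$$E(1+e^{(1-s)\Delta})1_{\{\Delta\ge0\}}=P(\Delta\ge0)+P(\Delta\le0)\ge1 .$$
For $s>0$ put $f(x)=(1+e^{(1-s)x})1_{\{x\ge0\}}$. For $s=0$ put $K'=K+K^{3/4}$ and
$$f(x)=(1-2K^{-1/2})^{-1}(1+e^{\min(x,K')})1_{\{x\ge0\}}.$$
In the latter case $E[e^\Delta;\Delta>K']$ is the probability that a normal variable with mean $u$ and variance $2u$ exceeds $K'$. By Chebyshev's inequality this is at most $2K^{-1/2}$. So in both cases $f$ is nondecreasing, $Ef(\Delta)\ge1$, and $\int f(x)e^{-x}dx=\kappa$.

Let $U_i$ be the maximum of $Y[l]$ over those $l$ with $l_j=r_j$ for all $j>i$. Fix $y$ and reveal the variables in order of their $i$-th index. On $\{U_i\ge y\}$, stop at the first $l_i$ for which one of these sums is at least $y$, and select such a sum. Raising $l_i$ to $r_i$ adds a variable which is conditionally distributed as some $\Delta$ above. The resulting sum is at most $U_{i-1}$. Hence
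$$P(U_i\ge y)\le Ef(U_{i-1}-y).$$
Multiplying by $e^y$ and integrating gives $Ee^{U_i}\le\kappa Ee^{U_{i-1}}$. Finally, $Ee^{U_0}=e^{s\rho}$. $\square$

**LEMMA 7.** *Let $T$ be a sum of independent Bernoulli variables with $\operatorname{Var}T=\sigma^2$. As $\theta\to0$, $\theta\neq0$, and $\sigma\to\infty$, uniformly in $y$ and in the success probabilities,*
$$P(\theta T>y)\le(1+o(1))\frac{e^{-y}Ee^{\theta T}}{|\theta|\sigma\sqrt{2\pi}} .$$

PROOF. Under the law with density proportional to $e^{\theta T}$, the variable $T$ is a Bernoulli sum with variance $\tilde\sigma^2\ge e^{-|\theta|}\sigma^2$. By Fourier inversion its point probabilities are at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\tilde\sigma^2(1-\cos u)}du\le\frac{1+o(1)}{\sigma\sqrt{2\pi}} .$$
The sum of $e^{-\theta j}$ over the integers $j$ with $\theta j>y$ is at most $e^{-y}/(1-e^{-|\theta|})$. Changing back to the original law gives the result. $\square$

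## 3. PROOFS OF THE THEOREMS

PROOF OF THEOREM 1. (i) Apply lemma 4 with $u=w/d$. The number of cells is at most $\{e(1+m/w)\}^d$. For $\theta>0$, lemmas 5 and 1, together with $\phi(-\theta)\le\phi(\theta)$, give
$$Ee^{\theta D^\pm}\le\{4e(1+m/w)\}^de^{(v+w)\phi(\theta)} .$$
Lemma 1 now yields (1.2).

(ii) Take $w=\eta v$ and $x=(1+\eta)\{2dv\log(m/v)\}^{1/2}$, so that $x=o(v)$. The exponent in (1.2) is $-(1+\eta+o(1))d\log(m/v)$, and the factor in front is $O((m/v)^d)$. The bound therefore tends to zero.

For sharpness, take the first $\ell$ unit segments on each of the $d$ coordinate half-axes. On each segment place $n$ uniformly distributed observations, and let $I$ contain all the segments. An interval cuts at most two segments on each axis. So we may take $v=dn/4$, and then $m/v=4\ell$.

On each half-axis choose any one segment. There is an interval containing the origin whose faces bisect exactly the chosen segments. Hence $D^+$ is at least a sum of $d$ terms, each the maximum of $\ell$ independent copies of $B_{n,1/2}-n/2$.

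Let $\ell\to\infty$ with $\log\ell=o(n)$. By the moderate deviation estimate for the binomial law, each maximum is $(1+o_P(1))(\frac12n\log\ell)^{1/2}$. Their sum is $(1+o_P(1))\{2dv\log(m/v)\}^{1/2}$. $\square$

The upper bounds (1.3) and (1.4) rest on the following estimate for one cell. It holds along every sequence of cells, and hence uniformly over the cells that satisfy its conditions uniformly.

**LEMMA 8.** *Fix $K>4$ and $s\in[0,1]$. Let $\theta\to0$, and consider cells of width $2K/\theta^2$ for which $z=|\theta|\{\operatorname{Var}Z(C^-)\}^{1/2}\to\infty$. Suppose that positive numbers $Q$ satisfy, uniformly in $J\in\mathcal C$,*
$$Ee^{\theta Z(J)}\le Q\exp\{-\tfrac12s\theta^2\nu(C^+\setminus J)+o(1)\}. \tag{3.1}$$
*Then, uniformly in $y$,*
$$P\Big(\max_{J\in\mathcal C}\theta Z(J)>y\Big)\le(\kappa^d+o(1))\frac{Qe^{-y}}{z\sqrt{2\pi}} .$$

PROOF. Write $\tilde\nu=\sum_n\tilde F_n$ and $\tilde Z=S-\tilde\nu$. By (2.3), $|\tilde\nu-\nu|\le(e^{|\theta|}-1)\nu$. Suppose $\theta^2\nu(B)\le2\lambda$, with $\lambda$ fixed. Lemma 3, applied under $\tilde P$, then gives for each fixed real $a$
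$$\limsup\tilde E\exp\Big\{\max_ta\theta Z(J(t)\cap B)\Big\}\le4^de^{\lambda(a^2+2|a|)}. \tag{3.2}$$
Since $\theta^2\nu(R)\le2dK$, we have in particular $\limsup\tilde Ee^{2V}\le4^de^{8dK}$.

*Step 1: conditioning on the rim.* Condition on which observations fall in $R$ and on their positions. This fixes $V$. The count $S(C^-)$ becomes a sum of independent Bernoulli variables, indexed by the $n$ with $X_n\notin R$, with parameters $F_n(C^-)/(1-F_n(R))$. These differ from $F_n(C^-)$ by at most $F_n(R)$. The conditional variance is therefore at least
$$\operatorname{Var}Z(C^-)-\nu(R)-S(R).$$
On the event $G=\{\theta^2S(R)\le z^{3/2}\}$ this is $(1-o(1))z^2/\theta^2$, and we apply lemma 7 conditionally.

Off $G$ we use Markov's inequality. Since $\tilde E(\theta^2S(R))^2=O(1)$, we have $\tilde P(G^c)=O(z^{-3})$. By Cauchy–Schwarz, $\tilde E[e^V;G^c]=o(1/z)$. The two cases together give
$$P(\theta Z(C^-)+V>y)\le\frac{e^{-y}}{z\sqrt{2\pi}}\,Ee^{\theta Z(C^-)}\big(\tilde Ee^V+o(1)\big).$$
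By (3.1), $Ee^{\theta Z(C^-)}\le(1+o(1))Q$. It remains to prove
$$\limsup Q^{-1}Ee^{\theta Z(C^-)}\,\tilde Ee^V\le\kappa^d. \tag{3.3}$$

*Step 2: reduction to a bounded number of intervals.* Fix an integer $r\ge16d^2$. Divide each range $[t_i^-,t_i^+]$ into $r_i\le r$ runs according to the integer part of $r\theta^2\nu(C^+\setminus H_i(t_i))/(2K)$. To a run $[t',t'']$ attach the set
$$B=C^+\cap H_i(t'')\setminus H_i(t').$$
There are at most $dr$ such sets, and each has $\theta^2\nu(B)\le2K/r$.

Let $t^*$ be obtained by raising each coordinate of $t$ to the top of its run. Define $V^*$ like $V$, using only the intervals $J(t^*)$. Raising one coordinate adds a set of the form $(J'\cap B)\setminus(J\cap B)$, where $J\subset J'$ belong to the grid. Hence
$$0\le V-V^*\le\omega:=2d\max_B\max_t|\theta Z(J(t)\cap B)| .$$
Apply (3.2) with $a=\pm\sqrt r$ and $\lambda=K/r$, sum over the sets $B$, and use Jensen's inequality. This gives
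$$\limsup\tilde Ee^{2\omega}\le(2dr\,4^de^{3K})^{4d/\sqrt r},$$
which tends to $1$ as $r\to\infty$. Moreover,
$$\tilde E(e^V-e^{V^*})\le\tilde E\,\omega e^V\le(\tilde Ee^{2V})^{1/2}(\tilde Ee^{2\omega}-1)^{1/2}.$$
So it suffices to prove (3.3) with $V^*$ in place of $V$, for fixed $r$.

*Step 3: Gaussian comparison.* Number the runs in increasing order. Let $A_l$ consist of the points of $R$ such that, for each $i$, run $l_i$ is the first whose top $t''$ has the point in $H_i(t'')$. The $A_l$ partition $R$, and the sets $J(t^*)\cap R$ are the unions $\bigcup_{l'\le l}A_{l'}$. If $l_i\ge2$, then $A_l$ lies in the $i$-th slab.

Pass to a subsequence along which the $r_i$ are constant, $\frac12\theta^2\nu(A_l)\to\rho_l$, and the covariance matrix of $(\theta\tilde Z(A_l))_l$ under $\tilde P$ converges to some $\Sigma$. This matrix is
$$\theta^2\operatorname{diag}(\tilde\nu(A_l))-\theta^2\sum_n\big(\tilde F_n(A_l)\tilde F_n(A_{l'})\big)_{l,l'},$$
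so $\operatorname{diag}(2\rho_l)-\Sigma$ is positive semidefinite. By Lindeberg's theorem the vector converges in law to a centred normal vector $\xi$ with covariance $\Sigma$. By lemma 1 all its exponential moments stay bounded, so the expectations below converge as well.

For $J\in\mathcal C$ we have the identity
$$Ee^{\theta Z(C^-)}\cdot e^{\theta Z(J\cap R)}=Ee^{\theta Z(J)}\cdot\frac{e^{\theta\tilde Z(J\cap R)}}{\tilde Ee^{\theta\tilde Z(J\cap R)}} .$$
Use square brackets for partial sums, as in lemma 6. By (3.1), the upper limit in question is at most
$$E\max_l\ e^{-s(\rho-\rho[l])}\frac{e^{\xi[l]}}{Ee^{\xi[l]}} .$$
Add to $\xi$ an independent centred normal vector with covariance $\operatorname{diag}(2\rho_l)-\Sigma$. This multiplies each ratio by a factor of conditional mean one. By Jensen's inequality the expected maximum does not decrease. It becomes $e^{-s\rho}E\max_le^{Y[l]}$, with $Y_l$ as in lemma 6, and is therefore at most $\kappa^d$. $\square$

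PROOF OF THEOREM 2. *Upper bound.* Put $\theta=\pm Mv^{-1/2}$ and $y=M^2$. Then $\theta\to0$ and $v\phi(|\theta|)=\frac12M^2+o(1)$. By lemma 1, condition (3.1) holds with $s=0$ and $Q=e^{M^2/2}$.

Fix $K>4$ and $\eta\in(0,1)$, and partition the grid into cells of width $2K/\theta^2$. Since $\theta^2m\ge M^2\to\infty$, the number of cells is at most
$$\frac{1+o(1)}{d!}\Big(\frac{mM^2}{2vK}\Big)^d .$$

If $\operatorname{Var}Z(C^-)<(1-\eta)v$, lemmas 5 and 1 and Markov's inequality show that the cell contributes $O(e^{-(1+\eta)M^2/2})=o(\bar\Phi(M))$. Otherwise $z\ge(1-\eta)^{1/2}M$, and by lemma 8 the cell contributes at most
$$(\kappa^d+o(1))(1-\eta)^{-1/2}\bar\Phi(M).$$
Sum over the cells, and then let $\eta\to0$ and $K\to\infty$. Since $\kappa/K\to1$, we obtain (1.3).

*Lower bound.* Let $e_1,\dots,e_k$ be the unit vectors, with $e_{k+1}=e_1$. Let $\Gamma_i$ be the segment from $e_i$ to $-e_{i+1}$, and let $I$ contain all $k$ segments. Identify each segment affinely with $[0,\ell]$, where $\ell>3$ is an integer.

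An interval meets each $\Gamma_i$ in a subinterval. Conversely, any choice of subintervals $(s_i,t_i)$ with $0<s_i<t_i<\ell$ arises in this way, up to endpoints. This is clear for $k=1$. For $k\ge2$ take $b_i=1-s_i/\ell$ and $a_{i+1}=-t_i/\ell$, reading the indices cyclically.

On each $\Gamma_i$ place one uniform observation on each window $[j/n,\,j/n+1]$, for $0\le j<n(\ell-1)$. As $n\to\infty$, the processes $n^{-1/2}Z([0,t])$ on the $k$ segments converge in finite-dimensional law to independent Gaussian processes $\xi_i$. The covariances converge uniformly, and for $s\le t$ the limit is
$$\int_0^{\ell-1}G(s-a)\{1-G(t-a)\}\,da ,$$
where $G$ is the uniform df on $[0,1]$. This is nonnegative and at most $\frac16$. For $s,t\in[1,\ell-1]$ it equals $\frac16(1-|t-s|)_+^3$. We may therefore take $v=(k/3+o(1))n$, and then $m/v\to3(\ell-1)$.

Consider the field
$$\zeta=(3/k)^{1/2}\sum_{i=1}^k\{\xi_i(t_i)-\xi_i(s_i)\}$$
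on the polytope given by $1\le s_i$ and $s_i+1\le t_i\le\ell-1$ for all $i$. The polytope has volume $\{(\ell-3)^2/2\}^k$, and $\zeta$ satisfies the conditions of lemma 2 with $\alpha=3/(2k)$. Approximation by finite subsets gives
$$\liminf_{n\to\infty}P(D^\pm>Mv^{1/2})\ge P(\max\zeta>M).$$
As $M\to\infty$, the right side is asymptotic to
$$\Big(\frac{\ell-3}{\ell-1}\Big)^{d}\frac1{(2k^2)^k}\Big(\frac{3(\ell-1)M^2}{2}\Big)^{d}\bar\Phi(M).$$
Let $\ell\to\infty$. For each $\ell$ choose $M$ large enough, and then $n$ large enough. This produces the required sequence. $\square$

PROOF OF THEOREM 3(i). Put $x=Mm^{1/2}$.

Suppose first that $x\le e^2m$. Since $h(e^2)/e^4>0.19$, lemmas 3 and 1 give
$$P(D>x)\le2\cdot16^ke^{-mh(x/m)}\le2\cdot16^ke^{-0.19M^2}\le2e^{-0.12M^2}\le M^{-2}.$$
The last two steps use $M^2\ge40k$.

Now suppose that $x>e^2m$. As $D^-\le m$ and $D^+\le S(I)$, the event $D>x$ requires $S(I)\ge j:=\lfloor x\rfloor+1$. This has probability at most $m^j/j!$, and $m<j^2/M^2$. There are three cases.

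- If $j=1$, the probability is at most $m<M^{-2}$.
- If $2\le j\le M^2/e^2$, it is at most $(ej/M^2)^j$. This decreases in $j$ on the stated range, so it is at most $4e^2M^{-4}\le M^{-2}$.
- If $j>M^2/e^2$, it is at most $(em/j)^j\le e^{-j}\le M^{-2}$.

For the lower bound take $N=1$. Let $X_1$ fall in $I=(0,1]^k$ with probability $m<M^{-2}$, and be uniformly distributed there. If $X_1\in I$, then $D=1>Mm^{1/2}$. Now let $m\uparrow M^{-2}$. $\square$

REMARK. The order $k$ in the condition $M^2\ge40k$ is necessary. Let the observations be i.i.d. and uniform on the $2k$ points $\pm e_i$, all contained in $I$. Intervals cut out every subset of these points. As $N\to\infty$, $D/m^{1/2}$ converges in law to a maximum of centred normal variables with variances at most $\frac14$. This maximum has mean $\{(2k-1)/(2\pi)\}^{1/2}$. By Gaussian concentration it exceeds $\frac12k^{1/2}$ with probability tending to one as $k\to\infty$.

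PROOF OF THEOREM 3(ii). Choose $\theta$ so that
$$\hat p:=\frac{pe^\theta}{1+(e^\theta-1)p}=p\pm\frac{Mm^{1/2}}N .$$
Put
$$s=1-2p_0,\quad y=|\theta|Mm^{1/2},\quad z_0=|\theta|\{m(1-p)\}^{1/2},\quad\Lambda(q)=\log\{1+(e^\theta-1)q\}-\theta q .$$
The assumptions give $\theta\to0$ and $z_0\to\infty$. Taylor expansion gives
$$N\Lambda(p)=(\tfrac12+o(1))z_0^2,\qquad\Lambda'(p)=(\tfrac12s+o(1))\theta^2.$$
Changing the binomial parameter to $\hat p$ and applying the local limit theorem, we find
$$P\big(\pm(B_{N,p}-m)>Mm^{1/2}\big)\sim\pi_0:=\frac{e^{N\Lambda(p)-y}}{z_0\sqrt{2\pi}} .$$

*Upper bound.* The function $\Lambda$ is concave. Its tangent at $p$ gives, for every $J\subset I$,
$$\log Ee^{\theta Z(J)}=\sum_n\Lambda(F_n(J))\le N\Lambda(p)-\Lambda'(p)\,\nu(I\setminus J).$$
Fix $K>4$ and $\eta\in(0,1)$, and partition the grid into cells of width $2K/\theta^2$. For a cell of level $j$ we have
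$$\nu(I\setminus J)\ge2jK/\theta^2+\nu(C^+\setminus J),\qquad\theta^2\nu(C^+\setminus J)\le2dK.$$
So (3.1) eventually holds, uniformly over the cells, with $Q=\exp\{N\Lambda(p)-\frac12sjK\}$.

There are $O(z_0^{2d})$ cells. By lemmas 5 and 1, a cell with $\operatorname{Var}Z(C^-)<(1-\eta)m(1-p)$ contributes at most
$$\exp\{-y+\tfrac12(1-\eta+o(1))z_0^2\}.$$
Together these cells contribute $o(\pi_0)$.

For the remaining cells $z\ge(1-\eta)^{1/2}z_0$. Lemmas 8 and 4 give
$$\limsup\frac{P(D^\pm>Mm^{1/2})}{\pi_0}\le\frac{(1+1/s)^d}{(1-\eta)^{1/2}}\sum_{j\ge0}\binom{j+d-1}{d-1}e^{-sjK/2}.$$
The series equals $(1-e^{-sK/2})^{-d}$. Letting $\eta\to0$ and $K\to\infty$ proves (1.4), because $1+1/s=(2-2p_0)/(1-2p_0)$.

*Equality in the uniform case.* Fix a finite set $T\subset[0,\infty)$ containing $0$. Let $A_i(u)$ be the strip of $I$ along its $i$-th face with thickness $2u/(\theta^2m)$, so that $\theta^2\nu(A_i(u))=2u$. For $u\in T$ these thicknesses tend to zero. Put
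$$R'=\bigcup_iA_i(\max T),\qquad V'=\max_{u\in T^d}\Big\{-\theta Z\Big(\bigcup_iA_i(u_i)\Big)\Big\},\qquad\Delta=\theta Z(I)+V'-y .$$
Removing the strips from $I$ leaves an interval, so $\Delta>0$ implies $D^\pm>Mm^{1/2}$. Let $\hat P$ have density $e^{\theta Z(I)-N\Lambda(p)}$. Then
$$P(\Delta>0)=e^{N\Lambda(p)-y}\,\hat E\big[e^{V'}e^{-\Delta};\ \Delta>0\big]. \tag{3.4}$$

Under $\hat P$ the observations are i.i.d., fall in $I$ with probability $\hat p$, and are uniform there. Also $\hat p/p=1+(1-p)\theta+O(\theta^2)$. The overlaps of different strips have $\theta^2\nu$-measure $O(1/(\theta^2m))=o(1)$ and are negligible. By the multinomial central limit theorem, $V'$ converges in law to
$$\sum_{i=1}^d\max_{u\in T}\{\sqrt2\,W_i(u)-(1+s)u\},$$
where the $W_i$ are independent standard Brownian motions.

Condition on the observations in $R'$. Then $\Delta$ is a constant plus $\theta$ times a binomial variable, and its conditional standard deviation is $(1+o_P(1))z_0$. Its conditional mean is $O_P(1)$, because $\hat E\,\theta Z(I)=y$ and both $V'$ and $\theta\{S(R')-\hat ES(R')\}$ are $O_P(1)$. The lattice span $|\theta|$ tends to zero. By the local limit theorem, the conditional expectation of $e^{-\Delta}1_{\{\Delta>0\}}$ is therefore $(1+o_P(1))/(z_0\sqrt{2\pi})$. Fatou's lemma and (3.4) give
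$$\liminf\frac{P(D^\pm>Mm^{1/2})}{\pi_0}\ge\Big(E\exp\max_{u\in T}\{\sqrt2\,W_1(u)-(1+s)u\}\Big)^d .$$
Let $T$ increase to a dense subset of $[0,\infty)$. The supremum over the half-line is exponentially distributed with rate $1+s$. Hence the right side increases to $(1+1/s)^d$. $\square$
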